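# Approximating Multistage Stochastic Network Flows in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the linear relaxation of the multistage stochastic network flow problem can be approximated in time almost linear in the size $m$ of its deterministic equivalent. Assume that the data are integers and that they and $1/\varepsilon$ are polynomially bounded in $m$. A deterministic algorithm uses $m^{1+o(1)}\varepsilon^{-2}$ arithmetic operations and either detects infeasibility or returns a policy. This policy conserves flow exactly, is exactly nonanticipative, costs no more than the optimum, and exceeds no capacity by more than a factor $1+\varepsilon$. The bound has no further dependence on the numbers of stages, scenarios, or locations, and it holds on every acyclic F-graph with disjoint reachability. If every node has an uncapacitated outgoing edge, we obtain a feasible policy with a $1-\varepsilon$ fraction of the optimal savings. If the capacities are also at least of order $\varepsilon^{-2}\log m$, an integral policy achieves this in expectation. A subpolynomial dependence on $1/\varepsilon$, even for two scenarios, would give an almost-linear time algorithm for general linear programs with polynomially bounded data, radius, and precision.

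**Key words.** network flow, multistage stochastic programming, F-graphs, directed hypergraphs, approximation schemes

**AMS subject classifications.** 90C15, 90C35, 90C59, 68W25

## 1. Background, contributions, and layout

A minimum-cost flow in a directed graph with polynomially bounded integer data can be computed in almost-linear time [3]. The same is therefore true of a deterministic dynamic flow problem, once its time-extended network has been written down.

Under uncertainty, one decision has consequences in several scenarios, and the deterministic equivalent is no longer a network. Estes and Ball [8] described it as a flow problem on a type of directed hypergraph that they called an ADF-graph. They studied the case in which each node has an uncapacitated outgoing edge. For this case they proved that the integer problem is NP-hard and that every inequality of the relaxation is facet-defining or redundant. They closed by asking for better solution methods and for a better understanding of how multistage problems relate to single-stage ones. We address the algorithmic form of this question: how much of the speed of network flow algorithms survives the passage to a scenario tree?

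Specialized methods for stochastic networks include scenario aggregation [18], separable approximation of the recourse function [4], and decomposition into compaths [10]. The worst-case bounds that we know of come from more general methods.

- Linear programming algorithms based on matrix multiplication [5] have bounds that are at least quadratic in the number of variables.
- The algorithm of Dong, Lee, and Ye [7] takes nearly linear time multiplied by the square of the treewidth. This is fast when there are few locations, but the treewidth can be of order $m$.
- Lagrangian schemes such as [9, 12] solve $\tilde O(m\varepsilon^{-2})$ uncapacitated problems. Each is a dynamic program [14, 17], so the total time is $\tilde O(m^2\varepsilon^{-2})$.

The closest almost-linear results concern other problems. Chen, Graur, and Sidford [1] approximate $k$-commodity flows on $m$ arcs in time $km^{1+o(1)}\varepsilon^{-1}$. Young [21] approximates mixed packing and covering programs in nearly linear time. In both settings the coupling constraints have nonnegative coefficients. Scenarios are instead coupled by equations between flows of unknown magnitude, and errors in these equations compound from stage to stage. We know of no earlier almost-linear bound for stochastic network flow, even for fixed $\varepsilon$.

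**1.1. Contributions.** All results assume polynomially bounded integer data and polynomially bounded $1/\varepsilon$. Our main result is Theorem 6.2. On a feasible ADF-graph instance of size $m$, it finds a fractional flow of at most the optimal cost, with capacities relaxed by a factor $1+\varepsilon$, in time $m^{1+o(1)}\varepsilon^{-2}$. Costs may have either sign.

The proof has three parts.

1. We give each hyperedge one main destination, which produces an ordinary directed graph. Disjoint reachability implies that a path uses other destinations at most $\log_2 m$ times, whatever its length.
2. We compute an exact circulation in this graph, while enforcing the equations for the other destinations only up to a relative error. These errors compound only logarithmically many times.
3. We remove the error in the cost by a scaling procedure on the capacity multipliers.

We also obtain a weaker guarantee on arbitrary F-graphs with nonnegative costs and finite capacities. For semi-uncapacitated ADF-graphs we obtain exactly feasible solutions, and integral ones when capacities are large. Finally, we explain why high accuracy should not be expected in almost-linear time.

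The main destinations adapt the heavy edges of Sleator and Tarjan [20]. The second part follows Chen et al. [3] in improving a potential along approximate minimum-ratio cycles, with a logarithmic potential on a homogenized system in the tradition of Karmarkar [15]. It relies on the data structure of [2], which is the only deep result that we import. The third part is in the spirit of cost scaling [11].

**1.2. Layout.** Section 2 describes the stochastic model, and section 3 defines the hypergraph problem. Section 4 develops the structure of ADF-graph flows. Section 5 gives the algorithm for circulations, and section 6 proves the main theorem. Section 7 treats integrality and complexity. Section 8 concludes.

## 2. Motivation: Flows on a scenario tree

Consider a set of locations and an explicitly given scenario tree. At each scenario node $n$, every location receives a nonnegative supply. The decision maker must distribute everything present at a location among the arcs available there. An arc has a known cost and possibly a capacity. The place and time of its arrival may depend on the scenario, and in some scenarios it may leave the system. The objective is to minimize the expected cost.

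Following [8, section 4.1], create a node $(n,v)$ for each scenario node $n$ and location $v$. An arc available at $(n,v)$ becomes one hyperedge, whose destinations are all pairs $(n',v')$ at which the arc can arrive. Its cost is weighted by the probability of $n$. Because the hyperedge has a single flow variable, nonanticipativity holds automatically.

An arc arrives at most once in each scenario. Its destinations therefore belong to pairwise incomparable descendants of $n$, and no node is reachable from two of them. This property and acyclicity are all that we will use.

## 3. Definition of the ADF-graph flow problem

An *F-graph* $H$ has nodes $V$ and edges $E$. Each edge $e$ has one origin and a possibly empty set $W_e\subseteq V$ of destinations. Let $E^+(v)$ and $E^-(v)$ be the sets of edges that have $v$ as origin and as a destination, respectively. The *size* of $H$ is
$$m=|V|+\sum_{e\in E}(1+|W_e|).$$

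A *path* is a sequence $v_0,e_1,v_1,\dots,e_k,v_k$ with $e_j\in E^+(v_{j-1})$ and $v_j\in W_{e_j}$. Let $U(v)$ be the set of nodes reachable from $v$, including $v$. An *ADF-graph* is an acyclic F-graph with *disjoint reachability*: for each edge $e$, the sets $U(u)$ with $u\in W_e$ are pairwise disjoint [8, Lemma 4.1]. Except in subsection 6.3, $H$ is an ADF-graph.

Given supplies $q\ge0$, a *flow* is a vector $f\ge0$ such that
$$\sum_{e\in E^+(v)}f_e=q_v+\sum_{e\in E^-(v)}f_e\qquad\forall v\in V.\tag{3.1}$$
The edges in a set $\mathscr C$ have capacities $a_e$. Inequalities involving $a$ always refer to these edges only. A flow is *feasible* if $f\le a$. Let $\mathrm{OPT}$ be the minimum of $c\cdot f$ over feasible flows, or $+\infty$ if there are none.

We assume that $Q=\sum_vq_v\ge1$, that all capacities are positive, and that every node has an outgoing edge. To arrange the last two conditions, delete the edges of capacity zero, and then repeatedly delete any node without outgoing edges together with its incoming edges. If a deleted node has positive supply, the instance is infeasible.

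Throughout, $q$, $a$, and $c$ are integer vectors with entries of magnitude $m^{O(1)}$, and $m^{-O(1)}\le\varepsilon\le1$. Running times count exact arithmetic operations, comparisons, and roundings to integers. Absolute values of vectors and matrices are taken entrywise.

## 4. Policies, compaths, and main destinations

A *policy* $p$ specifies a probability distribution on $E^+(v)$ for each node $v$. Define
$$P_{uv}=\sum_{e\in E^+(v):\,u\in W_e}p_e .$$
The matrix $P$ is nilpotent. The *flow of $p$* is given by $f_e=p_et_v$ for $e\in E^+(v)$, where $t=(I-P)^{-1}q$. It can be computed in $O(m)$ time in topological order. Every flow arises in this way, by taking $p$ proportional to $f$ at each node with positive outflow.

Choose one outgoing edge at each node, independently and according to $p$. The chosen edges form a random *spanning in-forest* $X$. Let $T_v(X)$ be the set of edges reachable from $v$ within $X$. This is a maximal *compath* in the terminology of [8, 10]. The next two lemmas restate known facts about uncapacitated flows [10, 14, 17].

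**Lemma 4.1.** *All entries of $(I-P)^{-1}$ lie in $[0,1]$. The flow of $p$ satisfies $f_e=\sum_vq_v\Pr[e\in T_v(X)]\le Q$.*

*Proof.* The $(u,v)$ entry of $\sum_kP^k$ is the expected number of paths from $v$ to $u$ within $X$. Each node has only one outgoing edge in $X$. Two such paths would therefore separate at two destinations of one edge, both of which reach $u$. This is impossible, so the entry is the probability that $u$ is reached from $v$. By acyclicity, this event is independent of the choice made at $u$. The formula for $f_e$ follows. ∎

For a cost vector $d$, define potentials and *reduced costs* in reverse topological order by
$$y_v=\min_{e\in E^+(v)}\Big(d_e+\sum_{u\in W_e}y_u\Big),\qquad r_e=d_e+\sum_{u\in W_e}y_u-y_v\quad(e\in E^+(v)).$$
Each $y_v$ is the cost of a compath, so $|y_v|\le\|d\|_1$.

**Lemma 4.2.** *Every flow satisfies $d\cdot f=q\cdot y+r\cdot f$. The minimum of $d\cdot f$ over all flows is $q\cdot y$.*

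*Proof.* Multiply (3.1) by $y_v$ and sum over $v$ to obtain the identity. The second claim holds because $r\ge0$ and every node has an outgoing edge with $r_e=0$. ∎

A small excess in cost can be exchanged for an equally small excess in flow.

**Lemma 4.3.** *Given $\delta>0$ and a flow $f$ with $c\cdot f\le\mathrm{OPT}+\delta$, one can find in $O(m)$ time a flow $f'$ with $c\cdot f'\le\mathrm{OPT}$ and $f'\le f+\delta\mathbf 1$.*

*Proof.* Let $r$ be the reduced costs for $c$, and let $\zeta=r\cdot f$. Fix an edge of reduced cost zero at each node. In the policy of $f$, move the probability of every edge with $r_e>0$ to the fixed edge at its origin. The flow $f^\circ$ of the new policy has cost $c\cdot f-\zeta=q\cdot y\le\mathrm{OPT}$.

Couple the two random in-forests by making the same replacements in $X$. The compath $T_v(X)$ changes only if it contains an edge of positive reduced cost. Lemma 4.1 and the integrality of $r$ give
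$$f^\circ_e-f_e\le\sum_{e':\,r_{e'}>0}f_{e'}\le\zeta .$$
If $\zeta\le\delta$, return $f^\circ$. Otherwise return $(1-\delta/\zeta)f+(\delta/\zeta)f^\circ$, which has cost $c\cdot f-\delta$. ∎

**4.1. Main and side destinations.** In $O(m)$ time, compute
$$\sigma(v)=1+\max_{e\in E^+(v)}\sum_{u\in W_e}\sigma(u).$$
For each edge with $W_e\neq\emptyset$, choose a destination with the largest value of $\sigma$ and call it the *main destination*. The others are *side destinations*.

**Lemma 4.4.** *Every path steps to a side destination at most $D=\lfloor\log_2|V|\rfloor$ times.*

*Proof.* Disjoint reachability gives $\sigma(v)\le|U(v)|\le|V|$ by induction. The value of $\sigma$ decreases at every step of a path. If $u$ is a side destination of an edge with origin $v$, then $2\sigma(u)<\sigma(v)$. ∎

For $h\in\mathbb R^E_{\ge0}$, let $\mathrm{out}_v(h)$ be the sum of $h_e$ over $E^+(v)$. Let $\mathrm{main}_v(h)$ and $\mathrm{side}_v(h)$ be the sums over the edges that have $v$ as their main destination and as a side destination, respectively. The following lemma is the reason that the horizon does not appear in our bounds.

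**Lemma 4.5.** *Let $h\ge0$, $\lambda\ge1$, and $\beta\ge0$. Suppose that for every node $v$,*
$$\lambda^{-1}\big(q_v+\mathrm{side}_v(h)\big)-\beta\ \le\ \mathrm{out}_v(h)-\mathrm{main}_v(h)\ \le\ \lambda\big(q_v+\mathrm{side}_v(h)\big)+\beta.\tag{4.1}$$
*Let $\Lambda=\lambda^{D+1}$. In $O(m)$ time one can find a flow $f$ with $|h-f|\le(\Lambda-1)f+\Lambda m\beta\mathbf 1$.*

*Proof.* Choose a policy with $h_e=p_e\,\mathrm{out}_v(h)$ for all $e\in E^+(v)$. Let $f$ be its flow, and let $t=(I-P)^{-1}q$. Split $P=P_1+P_2$ according to main and side destinations. Then $\mathrm{main}(h)=P_1\,\mathrm{out}(h)$ and $\mathrm{side}(h)=P_2\,\mathrm{out}(h)$.

For $\xi>0$, the matrix $Z(\xi)=(I-P_1-\xi P_2)^{-1}$ is nonnegative. Hence (4.1) implies
$$Z(\lambda^{-1})(\lambda^{-1}q-\beta\mathbf 1)\le\mathrm{out}(h)\le Z(\lambda)(\lambda q+\beta\mathbf 1).$$
Each entry of $Z(\xi)$ is a sum over paths, with one factor $\xi$ for each side step. By Lemma 4.4,
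$$\lambda^{-D}Z(1)\le Z(\lambda^{-1})\le Z(1),\qquad Z(\lambda)\le\lambda^DZ(1).$$
The entries of $Z(1)$ are at most $1$ by Lemma 4.1. Therefore
$$\Lambda^{-1}t_v-m\beta\le\mathrm{out}_v(h)\le\Lambda(t_v+m\beta).$$
Multiplying by $p_e\le1$ gives $\Lambda^{-1}f_e-m\beta\le h_e\le\Lambda(f_e+m\beta)$, which implies the claim. ∎

## 5. Circulations with coupling constraints

In this section $G$ is an ordinary directed graph. A *circulation* is a real vector on the arcs, of any signs, that is conserved at every node.

**5.1. Dynamic minimum-ratio cycles.** Give each arc $\alpha$ a length $\ell_\alpha>0$ and a gain $g_\alpha$. A closed walk may traverse arcs in either direction. Each traversal contributes length $\ell_\alpha$, and gain $g_\alpha$ or $-g_\alpha$ according to its direction. The *ratio* of the walk is its total gain divided by its total length. We use the following result, with the sign of the gradient reversed so that ratios are maximized.

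**Theorem 5.1** (Chen, Kyng, Liu, Meierhans, and Probst Gutenberg [2, section 3]). *There is a deterministic data structure with the following properties, for some $\kappa=N^{o(1)}$ with $\kappa\geq1$. It accepts a graph with at most $N$ arcs that undergoes arbitrary arc insertions and deletions, with lengths and absolute gains between $N^{-O(1)}$ and $N^{O(1)}$. Initialization takes time $\kappa N$, and an update takes amortized time $\kappa$.*

*It explicitly maintains a forest whose nodes map to nodes of $G$. Each forest edge either is a copy of an arc or maps to a single node, and each arc has at most $\kappa$ copies. After every update it provides a closed walk, described by at most $\kappa$ forest paths and additional arcs. The ratio of this walk is at least $1/\kappa$ times the maximum of $g\cdot x/(\ell\cdot|x|)$ over nonzero circulations $x$.*

We also need to push flow along these walks. The bookkeeping is that of [2, 3]. We include it because the flow interface stated in [2] updates only arcs whose flow has just been reported, whereas we must update other arcs too.

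**Lemma 5.2.** *Fix $\mu,\theta>0$. Starting from zero, one can maintain a circulation $x$ implicitly and a vector $\tilde x$ explicitly, with*
$$\ell_\alpha|x_\alpha-\tilde x_\alpha|\le\theta/4\qquad\forall\alpha,\tag{5.1}$$
*so that any $k$ of the following operations take total time $(N+k)N^{o(1)}$.*

- *Read: for a given arc, set $\tilde x_\alpha=x_\alpha$.*
- *Update: read a given arc, and then change its length and gain within the range of Theorem 5.1.*
- *Augment: either add to $x$ a circulation $\Delta$ with $\ell\cdot|\Delta|\le\theta$ and $g\cdot\Delta\ge\mu\theta$, or certify that $g\cdot x'<\kappa\mu\,\ell\cdot|x'|$ for every nonzero circulation $x'$.*

*Proof.* Store the forest in dynamic trees [20], which support additions, sums, and minima along paths in logarithmic time. Keep $x_\alpha-\tilde x_\alpha$ distributed over the copies of $\alpha$. Each copy also counts the absolute amount that has been pushed through it. To *flush* a copy, transfer its flow to $\tilde x_\alpha$ and reset its counter.

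Flush a copy when its arc is read, when it leaves the forest, or when its counter exceeds $\theta/(4\kappa\ell_\alpha)$. The last event is detected by path minima of the threshold minus the counter. Since an arc has at most $\kappa$ copies, (5.1) holds.

An Update is a deletion followed by an insertion. For Augment, compute the ratio of the current walk. If it is less than $\mu$, the certificate is valid. Otherwise push an amount $\theta$ divided by the length of the walk, recording the additional arcs directly in $\tilde x$. This raises the length-weighted sum of the counters by at most $\theta$, so it causes at most $4\kappa$ flushes in the amortized sense. After every $N$ operations, flush all copies and rebuild the structure. ∎

**5.2. An algorithmic theorem of the alternative.**

**Proposition 5.3.** *Let $S$ be an integer matrix with $N$ nonzeros and no zero column, whose columns are indexed by the arcs of $G$. Let $0<\gamma\le1/2$ and $R\ge1$. Suppose that $R$, $1/\gamma$, and the entries of $S$ have magnitude $N^{O(1)}$. In time $N^{1+o(1)}\gamma^{-2}$, a deterministic algorithm finds one of the following:*

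*(a) a circulation $x$ with $(S+\gamma|S|)x\ge-\mathbf 1$ and $\|x\|_\infty\ge R$;*

*(b) a vector $w>0$ with $w^{\mathsf T}Sx<0$ for every nonzero circulation $x\ge0$.*

*Proof.* Zero rows may be set aside and given weight $1$. Subdivide each arc into one piece for each nonzero of its column. A circulation takes the same value on all pieces, so we may assume that every arc occurs in exactly one row.

Let $C=S+\gamma|S|$, and let $d_i$ be the number of nonzeros in row $i$. Define
$$\Phi(x)=\sum_id_i\,\varphi(C_ix),\qquad\varphi(t)=\begin{cases}t,&t\le0,\\ \ln(1+t),&t\ge0.\end{cases}$$
Then $\varphi'(C_ix)=1/s_i(x)$, where $s_i(x)=1+\max\{C_ix,0\}$. Let $\mu=\gamma/(2\kappa)$ and $\theta=\mu/12$. A threshold $B=N^{O(1)}$ will be chosen below.

*The algorithm.* Start with $x=0$ and estimates $\bar s_i=1$. At all times, use
$$w_i=d_i/\bar s_i,\qquad g=C^{\mathsf T}w,\qquad\ell=|C|^{\mathsf T}w .$$
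Call Augment repeatedly, and stop if it gives a certificate. After each successful call, *refresh* every row with $|s_i(\tilde x)-\bar s_i|>\theta\bar s_i$. To refresh row $i$, read its arcs, set $\bar s_i=s_i(x)$, and update its arcs. Stop also if some $\bar s_i$ reaches $B$. Maintaining the values $s_i(\tilde x)$ takes constant time per changed entry of $\tilde x$.

*Accuracy of the estimates.* An arc $\alpha$ of row $i$ has length $d_i|C_{i\alpha}|/\bar s_i$. Thus (5.1) gives
$$|s_i(x)-s_i(\tilde x)|\le\theta\bar s_i/4.\tag{5.2}$$
Consequently $|s_i(x)-\bar s_i|\le2\theta\bar s_i$ before each augmentation. An augmentation satisfies $|C_i\Delta|\le\theta\bar s_i$, so $s_i$ stays within $(1\pm3\theta)\bar s_i$ on the segment from $x$ to $x+\Delta$. In particular, $s_i(x)\le2B$ at all times, and all lengths and gains remain in the required range.

*Number of operations.* Since $\theta\le1/12$, we have $|1/s_i-1/\bar s_i|\le4\theta/\bar s_i$ on that segment. Integrating the derivative of $\Phi$ along it gives
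$$\Phi(x+\Delta)-\Phi(x)\ge g\cdot\Delta-4\theta\,\ell\cdot|\Delta|\ge\mu\theta-4\theta^2=8\theta^2 .$$
We have $\Phi(0)=0$ and $\Phi(x)\le N\ln(2B)$. The number $k$ of augmentations is therefore at most $N\ln(2B)/(8\theta^2)=N^{1+o(1)}\gamma^{-2}$.

When row $i$ is refreshed, (5.2) shows that $s_i(x)$ has changed by at least $\frac34\theta\bar s_i$ since $\bar s_i$ was last set. During this interval, the terms $\ell_\alpha|\Delta_\alpha|$ on the arcs of row $i$ must have summed to at least $\frac34\theta d_i$. The sum of these terms over all arcs and all augmentations is at most $k\theta$. Hence the refreshes make $O(k)$ calls to Read and Update, and Lemma 5.2 gives the running time.

*The output.* Suppose that Augment gives a certificate. Since $\kappa\mu=\gamma/2$ and $|C|\le(1+\gamma)|S|$, every nonzero circulation $x\ge0$ satisfies
$$w^{\mathsf T}Sx=g\cdot x-\gamma\,w^{\mathsf T}|S|x<\Big(\frac{\gamma(1+\gamma)}2-\gamma\Big)w^{\mathsf T}|S|x\le0 .$$
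This is outcome (b).

Otherwise $C_jx\ge B-1$ for some row $j$. Since $\Phi(x)\ge0$ and $\varphi(C_ix)\le\ln(2B)$ for all $i$, every row satisfies $C_ix\ge-N\ln(2B)$. Divide $x$ by $N\ln(2B)$. Then $Cx\ge-\mathbf 1$ and
$$\|x\|_\infty\ge\frac{B-1}{2N^2\ln(2B)\max_{i,\alpha}|S_{i\alpha}|}.$$
A polynomially large $B$ makes this at least $R$, which is outcome (a). ∎

## 6. An almost-linear time approximation scheme

**6.1. Flows with side constraints.** We first combine Lemma 4.5 with Proposition 5.3.

**Theorem 6.1.** *Let $H$ be an ADF-graph, and let $Mf\le b$ be an integer system. Let $N$ be $m$ plus the numbers of rows and nonzeros of $M$, and let $0<\eta\le1$. Suppose that $1/\eta$ and all entries have magnitude $N^{O(1)}$. In time $N^{1+o(1)}\eta^{-2}$, a deterministic algorithm finds one of the following:*

*(a) a flow $f$ with $Mf\le b+\eta(|M|f+|b|+\mathbf 1)$;*

*(b) a vector $w>0$ with $w^{\mathsf T}Mf>w^{\mathsf T}b$ for every flow $f$.*

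*Proof.* Form a directed graph $G$ on $V$ and one new node $o$, with the following arcs.

- For each edge $e$, an arc from its origin to its main destination, or to $o$ if $W_e=\emptyset$. Its variable is $x_e$.
- For each side destination $u$ of $e$, an arc from $o$ to $u$, with variable $x_{e,u}$.
- For each node $v$, an arc from $o$ to $v$, with variable $x_v$.
- A loop at $o$, with variable $x_0$.

Write $x_E=(x_e)_{e\in E}$. Let $Sx\ge0$ be the system
$$x_0\ge0,\qquad x_\alpha\ge0,\qquad Qx_0-x_\alpha\ge0\qquad(\alpha\ne0),\tag{6.1}$$
$$\pm(x_{e,u}-x_e)\ge0,\qquad\pm(x_v-q_vx_0)\ge0,\tag{6.2}$$
$$bx_0-Mx_E\ge0.\tag{6.3}$$
It has $O(N)$ nonzeros. Apply Proposition 5.3 with $\gamma=\eta/(12(D+1))$ and a polynomially large $R\ge4$ to be chosen below.

Any flow $f$ gives a nonzero circulation by setting $x_0=1$, $x_e=x_{e,u}=f_e$, and $x_v=q_v$. This circulation satisfies (6.2), and it satisfies (6.1) by Lemma 4.1. So if the proposition returns weights, those on the rows (6.3) give outcome (b).

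Suppose instead that it returns a circulation $x$. The rows (6.1) show that all entries of $x$ are at least $-1$ and that $(1-\gamma)x_\alpha\le(1+\gamma)Qx_0+1$ for $\alpha\neq0$. Since $\|x\|_\infty\ge R$, it follows that $x_0\ge R/(6Q)$. Divide $x$ by $x_0$. We now have
$$x_0=1,\qquad(S+\gamma|S|)x\ge-\rho\mathbf 1,\qquad\rho=6Q/R .$$

Let $\lambda=(1+\gamma)/(1-\gamma)$. The rows (6.2) give
$$\lambda^{-1}x_e-\rho\le x_{e,u}\le\lambda x_e+2\rho,\qquad\lambda^{-1}q_v-\rho\le x_v\le\lambda q_v+2\rho .$$
Set $h_e=\max\{x_e,0\}$, so that $0\le h_e-x_e\le\rho$. Substitute these bounds into the conservation equation of $G$ at $v$. Each of the at most $m$ arcs at $v$ contributes an additive error of at most $2\rho$. Thus $h$ satisfies (4.1) with $\beta=2m\rho$.

Since $\lambda\le1+3\gamma$, we have $\Lambda\le e^{\eta/4}\le1+\eta/3$. Lemma 4.5 produces a flow $f$ with
$$|x_E-f|\le(\eta/3)f+4m^2\rho\mathbf 1 .$$
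The rows (6.3) give $Mx_E\le b+\gamma(|M|x_E+|b|)+\rho\mathbf 1$. Therefore
$$\begin{aligned}Mf&\le b+\gamma(|M|f+|b|)+(1+\gamma)|M|\,|x_E-f|+\rho\mathbf 1\\&\le b+\eta(|M|f+|b|)+\rho\big(8m^2|M|\mathbf 1+\mathbf 1\big).\end{aligned}$$
Choose $R$ so that the last term is at most $\eta\mathbf 1$. ∎

**6.2. Removing the error in the cost.** If the objective is treated as one more side constraint, the error is of order $\eta\,|c|\cdot f$. This can far exceed $|\mathrm{OPT}|$ when revenues and expenses cancel. We avoid the problem by first finding suitable reduced costs.

**Theorem 6.2.** *Consider a flow problem on an ADF-graph of size $m$ with polynomially bounded integer data, and let $m^{-O(1)}\le\varepsilon\le1$. In time $m^{1+o(1)}\varepsilon^{-2}$, a deterministic algorithm either correctly reports that there is no feasible flow, or finds a flow $f$ with*
$$c\cdot f\le\mathrm{OPT}\qquad\text{and}\qquad f\le(1+\varepsilon)a .$$

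*Proof.* Let $A=1+\sum_{e\in\mathscr C}a_e$, $K=\lceil12A/\varepsilon\rceil$, and $\hat c=Kc$. We construct a *test* that takes a polynomially bounded integer $\tau$. The test either *rejects*, in which case $K\cdot\mathrm{OPT}>\tau$, or returns a flow with
$$\hat c\cdot f\le\tau+5A,\qquad f\le(1+\varepsilon/2)a.\tag{6.4}$$

*Tolls.* For $z\ge0$ supported on $\mathscr C$, let $L(z)$ be the minimum of $(\hat c+z)\cdot f$ over all flows. Let $r$ be the corresponding reduced costs. By Lemma 4.2, every flow satisfies
$$\hat c\cdot f=L(z)+(r-z)\cdot f.\tag{6.5}$$
Define
$$\Gamma=\Gamma(z)=\tau-L(z)+2z\cdot a .$$
The test maintains an integer vector $z$, which is initially zero. If ever $\Gamma<z\cdot a$, then every feasible flow has $\hat c\cdot f\ge L(z)-z\cdot a>\tau$, and the test rejects. We may therefore assume that
$$0\le z\cdot a\le\Gamma,\qquad|\tau-L(z)|\le\Gamma.\tag{6.6}$$

*A call.* Let $k\in\{1,2\}$, let $\tau'\in[\tau-\Gamma,\tau]$ be an integer, and let $\eta\le1/100$. The *call* $(k,\tau',\eta)$ applies Theorem 6.1 to the system
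$$f\le ka,\qquad(r-z)\cdot f\le\tau'-L(z).$$
Suppose that it returns a flow. Then $(1-\eta)f\le(1+2\eta)ka$, so $f\le(1+4\eta)ka\le3a$ and $z\cdot f\le3\Gamma$. By (6.6), the last row gives
$$r\cdot f\le4\Gamma+\eta(r\cdot f+5\Gamma+1),$$
so $r\cdot f\le5\Gamma+1$. That row is therefore violated by at most $\eta(10\Gamma+2)$. Using (6.5), we conclude that
$$f\le(1+4\eta)ka,\qquad\hat c\cdot f\le\tau'+10\eta(\Gamma+1).\tag{6.7}$$

*First phase.* While $\Gamma\ge100A$, make the call $(2,\tau',1/100)$ with $\tau'=\tau-\lceil\Gamma/2\rceil$. If it returns a flow $f^1$, end the phase. In this case (6.7) gives
$$f^1\le3a,\qquad\hat c\cdot f^1\le\tau-(\Gamma+1)/3.\tag{6.8}$$

Otherwise divide the returned weights by the weight of the last row. This gives $z'\ge0$ such that
$$\hat c\cdot f-\tau'+z'\cdot(f-2a)>0$$
for every flow $f$. Equivalently, $\Gamma(z')<\lceil\Gamma/2\rceil$. Replace $z$ by $\lceil z'\rceil$. Rounding up does not decrease $L$, so the new value of $\Gamma$ is at most $\Gamma/2+2A\le0.52\,\Gamma$.

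The phase thus makes $O(\log m)$ calls. By (6.6), the data of every call are polynomially bounded.

*Second phase.* Make the call $(1,\tau,\eta)$ with $\eta=\varepsilon/200$. If it returns weights, then no feasible flow has $\hat c\cdot f\le\tau$, and the test rejects. Otherwise it returns a flow $f^2$.

If $\Gamma<100A$, then $f^2$ satisfies (6.4) by (6.7). If not, the first phase produced $f^1$, and we return
$$f=(1-30\eta)f^2+30\eta f^1 .$$
By (6.7) and (6.8), $\hat c\cdot f\le\tau$ and $f\le(1+64\eta)a$. So (6.4) holds in this case too.

*Bisection.* By Lemma 4.1, every flow satisfies $|\hat c\cdot f|\le\tau_{\max}:=Q\|\hat c\|_1$. If the test rejects $\tau_{\max}$, report infeasibility. Otherwise bisect between $-\tau_{\max}-1$ and $\tau_{\max}$. After $O(\log m)$ tests we have an integer $\tau$ with $K\cdot\mathrm{OPT}>\tau-1$ and a flow satisfying (6.4). For this flow,
$$c\cdot f\le\mathrm{OPT}+6A/K\le\mathrm{OPT}+\varepsilon/2 .$$
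Apply Lemma 4.3 with $\delta=\varepsilon/2$. Since every capacity is at least $1$, the resulting flow has the stated properties. In total we made $O(\log^2m)$ calls, each with $N=O(m)$. ∎

**6.3. Arbitrary F-graphs.** A weaker guarantee holds without acyclicity or disjoint reachability.

**Theorem 6.3.** *Let $H$ be any F-graph of size $m$ in which every edge is capacitated and $c\ge0$. Let $\tau$ be a positive integer. Suppose that the data, $\tau$, and $1/\varepsilon$ are polynomially bounded. In time $m^{1+o(1)}\varepsilon^{-2}$, a deterministic algorithm either correctly reports that $\mathrm{OPT}>\tau$, or finds a flow with $c\cdot f\le(1+\varepsilon)\tau$ and $f\le(1+\varepsilon)a$.*

*Proof.* Replace each edge with more than two destinations by a chain of edges with two destinations each. The added edges have zero cost and the same capacity. Write the capacity and budget constraints as $Mf\le b$, where $M\ge0$ and $b\ge\mathbf 1$. Let
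$$A=\sum_ea_e,\qquad\delta=1/\lceil10/\varepsilon\rceil,\qquad J=A/\delta,\qquad D=\lfloor\log_2J\rfloor .$$

*A layered F-graph.* Define $H'$ on nodes $(v,k)$ for $0\le k\le D$, with the supplies at level $0$. An edge with at most one destination is copied within each level. An edge from $v$ to $\{u,u'\}$ has two copies at each level $k<D$. One has main destination $(u,k)$ and side destination $(u',k+1)$, and the other exchanges the roles of $u$ and $u'$. Summing over copies defines a linear map $\pi$ that takes flows of $H'$ to flows of $H$.

A *derivation* of a node is a finite tree consisting of an outgoing edge and a derivation of each of its destinations. Its size is its number of edges, counted with repetition. Knuth's extension of Dijkstra's algorithm [16] finds smallest derivations of all nodes of $H'$ in nearly linear time, represented by one outgoing edge per node. Delete the nodes that have no derivation of size at most $J$, together with their incident edges.

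Suppose that a flow $f^*$ of $H$ satisfies $Mf^*\le b$. Let each unit of supply follow the policy of $f^*$, with an independent choice at every visit to a node. The outflow vector of $f^*$ satisfies $t=q+Pt$, so $\sum_kP^kq\le t$. Hence the expected total use of $e$ is at most $f^*_e$. By Markov's inequality, each unit generates a derivation of size at most $J$ with probability at least $1-\delta$. Condition each unit on this event.

At each branching, declare the larger subtree to be main. Each derivation then has at most $D$ side steps on any path, and so it lifts to the remaining part of $H'$. Thus no supply node was deleted, and $H'$ has a flow $f'$ with $\pi(f')\le f^*/(1-\delta)$.

*The algorithm.* If a supply node was deleted, report that $\mathrm{OPT}>\tau$. Otherwise form (6.1)–(6.3) for $H'$, with $Q$ replaced by $Q+2A$ and with the integer side constraints
$$(\delta^{-1}-1)M\pi(f)\le\delta^{-1}b .$$
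Apply Proposition 5.3 with $\gamma=\delta/(12(D+1))$. If it returns weights, then $f'$ cannot exist, and $\mathrm{OPT}>\tau$.

Otherwise, as in the proof of Theorem 6.1, we obtain $h\ge0$ satisfying (4.1), where $\lambda\le\Lambda\le1+\delta$. Moreover, $M\pi(h)\le\lambda b/(1-\delta)$ up to an additive error. This error and $\beta$ are at most $m^{O(1)}/R$.

Multiply $h$ by $\lambda^{k+1}$ on the edges that originate at level $k$. By (4.1), the outflow of each node is now at least its supply plus its inflow, minus $\Lambda\beta$. Send $\Lambda\beta$ further units from every node along its smallest derivation. This removes all deficits and adds at most $\Lambda\beta J|V(H')|$ to any edge.

Next cancel all directed cycles of main arcs in the support, in nearly linear time [20]. This preserves outflow minus main inflow and can only decrease side inflow. The support is then acyclic, because side steps increase the level. Process the nodes in topological order, reducing outflows until (3.1) holds.

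The image $f$ of the resulting flow satisfies
$$Mf\le\frac{(1+\delta)^2}{1-\delta}\,b+\frac{m^{O(1)}}R\mathbf 1 .$$
For a polynomially large $R$, this is at most $(1+\varepsilon)b$. ∎

## 7. Integrality and computational complexity

**7.1. Semi-uncapacitated problems.** We return to ADF-graphs. A problem is *semi-uncapacitated* if it has a spanning in-forest $X$ of uncapacitated edges [8]. Routing all supplies along $X$ gives a feasible integral flow $f^X$. Define the *savings* of a flow by
$$\mathrm{sav}(f)=c\cdot f^X-c\cdot f,$$
and let $\mathrm{sav}^*=c\cdot f^X-\mathrm{OPT}$. The flow $f^X$ is the origin of the full-dimensional formulation in [8, section 6.1], so the savings are a linear objective in that formulation.

We use a version of randomized rounding [19] that treats all units at a node together.

**Lemma 7.1.** *Given a flow $f$, one can sample in $O(m)$ time an integral flow $F$ with $\mathbb E F=f$ and $\mathbb E\,\xi^{F_e}\le\exp((\xi-1)f_e)$ for all $e\in E$ and $\xi\ge1$.*

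*Proof.* Let $p$ be a policy for $f$, and process the nodes in topological order. Suppose that $k$ units are present at $v$. Give the first outgoing edge $kp_e$ units, rounded randomly to an adjacent integer so as to preserve the mean. Distribute the remaining units recursively, using the renormalized probabilities of the other edges. Then $\mathbb EF=f$.

Among integer random variables with a given mean, adjacent rounding minimizes the expectation of every convex function. Comparison with a binomial variable, and induction on the number of edges, give
$$\mathbb E\Big[\prod_{e\in E^+(v)}\phi_e^{F_e}\ \Big|\ k\Big]\le\Big(\sum_{e\in E^+(v)}p_e\phi_e\Big)^k\qquad\forall\phi>0.\tag{7.1}$$

Fix an edge $e^*$. Define recursively $\psi_v=\sum_{e\in E^+(v)}p_e\phi_e$, where $\phi_e=\prod_{u\in W_e}\psi_u$ with an extra factor $\xi$ if $e=e^*$. In an ADF-graph, at most one factor of $\phi_e$ differs from $1$. By induction, $\psi_v=1+(\xi-1)\Pr[e^*\in T_v]$, where $T_v$ is the random compath of $p$.

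By (7.1), the product
$$\xi^{\text{units already assigned to }e^*}\prod_v\psi_v^{\text{units waiting at }v}$$
is a supermartingale. Hence $\mathbb E\,\xi^{F_{e^*}}\le\prod_v\psi_v^{q_v}$, which is at most $\exp((\xi-1)f_{e^*})$ by Lemma 4.1. ∎

**Corollary 7.2.** *Suppose that the problem in Theorem 6.2 is semi-uncapacitated.*

*(a) A feasible flow with savings at least $(1-\varepsilon)\mathrm{sav}^*$ can be found deterministically in time $m^{1+o(1)}\varepsilon^{-2}$.*

*(b) If every capacity is at least $32\varepsilon^{-2}\ln(2mQ/\varepsilon)$, then a feasible integral flow with expected savings at least $(1-\varepsilon)\mathrm{sav}^*$ can be sampled in the same time.*

*Proof.* For (a), take $f$ from Theorem 6.2 and return $(1-\varepsilon)f+\varepsilon f^X$.

For (b), apply the theorem with $\delta=\varepsilon/4$ in place of $\varepsilon$. The flow $(1-\varepsilon/2)f+(\varepsilon/2)f^X$ is at most $(1-\delta)a$, and its savings are at least $(1-\varepsilon/2)\mathrm{sav}^*$. Round it by Lemma 7.1. Markov's inequality with $\xi=1+\delta$ gives
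$$\Pr[F_e>a_e]\le\exp\big(a_e(\delta(1-\delta)-\ln(1+\delta))\big)\le\exp(-\delta^2a_e/2).$$
So $F$ is infeasible with probability at most $\varepsilon/(2Q)$. In that event, return $f^X$ instead.

For any flow $F$, the flow $F/Q+(1-1/Q)f^X$ is feasible by Lemma 4.1. Therefore $\mathrm{sav}(F)\le Q\,\mathrm{sav}^*$, and the replacement loses at most $(\varepsilon/2)\mathrm{sav}^*$ in expectation. ∎

**7.2. Hardness of high accuracy.** The next reduction adapts the equal-flow constructions of Itai [13].

**Proposition 7.3.** *Consider a system $Mx\le b$, $0\le x\le\nu\mathbf 1$. Here $b$ is integral, $\nu$ is a positive integer, and $M$ is a $\{0,\pm1\}$ matrix with $N$ nonzeros and no zero row or column. In $O(N)$ time one can either detect that the system is infeasible, or construct a stochastic network with two stages and two scenarios such that:*

*(a) the network has a feasible flow if the system is feasible;*

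*(b) any flow with $f\le(1+\varepsilon)a$ yields $x$ with $0\le x\le\nu\mathbf 1$ and $Mx\le b+3N^2\nu\varepsilon\mathbf 1$.*

*Proof.* Let $n_i$ be the number of negative entries in row $i$. We may assume that $0\le b_i+\nu n_i\le N\nu$, since otherwise the row is infeasible or redundant. For each nonzero $(i,j)$, create a first-stage node with supply $\nu$ and two uncapacitated edges. Denote their flows by $x_{ij}$ and $\nu-x_{ij}$.

In the first scenario, row $i$ has a node with supply $1$. Its only outgoing edge leaves the system and has capacity $b_i+\nu n_i+1$. The node receives $x_{ij}$ if $M_{ij}=1$, and $\nu-x_{ij}$ if $M_{ij}=-1$. The remaining first-stage edges leave the system.

For the second scenario, order the nonzeros of each column cyclically. Each consecutive pair $(i,j),(i',j)$ has a node that receives $x_{ij}$ and $\nu-x_{i'j}$. Its only outgoing edge leaves the system and has capacity $\nu$.

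Setting $x_{ij}=x_j$ proves (a). For (b), the second scenario gives $x_{ij}\le x_{i'j}+\nu\varepsilon$, so all copies of a variable agree to within $N\nu\varepsilon$. The first scenario gives $\sum_jM_{ij}x_{ij}\le b_i+(N\nu+1)\varepsilon$. Taking any one copy as $x_j$ proves (b). ∎

Suppose that the running time in Theorem 6.2 could be improved to $m^{1+o(1)}\varepsilon^{-o(1)}$, even for two scenarios. Then all such systems with polynomially bounded data could be solved to any inverse polynomial error in almost-linear time. These systems include two-commodity flow. Ding, Kyng, and Zhang [6] reduce general linear programs with polynomially bounded data and radius to that problem, in nearly linear time and with a polynomial loss of accuracy.

## 8. Conclusion

For fixed accuracy and polynomially bounded data, the relaxation of a multistage stochastic network flow problem can be solved almost as quickly as its deterministic equivalent can be read. The reason is that an ADF-graph departs from an ordinary network only logarithmically many times along any path. For semi-uncapacitated problems with sufficiently large capacities, the same running time gives integral policies whose expected savings are nearly optimal.

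The result is asymptotic. The factor $m^{o(1)}$ inherited from [2] is large, and we make no claim about practical performance. It remains open whether the dependence on accuracy can be reduced to $\varepsilon^{-1}$, as it can for multicommodity flow [1]. It would also be useful to know whether, for fixed $\varepsilon$, polylogarithmically many ordinary minimum-cost flow computations can replace the dynamic data structure.
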